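# Minimax Rates for the Jump Activity of a Lévy Process under a Gamma-type Time Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Blumenthal–Getoor index $\gamma$ of a Lévy process $X$ from $n$ low-frequency observations of $X\circ\mathcal T$, where $\mathcal T$ is an unobserved clock independent of $X$. We assume that $X$ has a Brownian part and that the tail of its Lévy measure is a finite sum of powers up to a relative error $O(x^s)$ at zero. The increments of the clock are stationary and sufficiently mixing, with density $x^{\alpha-1}f(x)$ near zero, where $f$ is sufficiently smooth and $f(0)>0$. We prove that the minimax rate is $n^{-\kappa}$ with
$$\kappa=\frac{s}{2(2-\gamma+s)+\max(2\alpha,4\alpha-1)},$$
where $n/\log n$ replaces $n$ if $\alpha=1/2$. An estimator that knows only the number of powers and a priori bounds on the parameters loses a factor $(\log\log n)^\kappa$, and this loss cannot be avoided. For mixing clocks, this improves the rate of Panov by a power of $n$.

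## 1. Introduction

A Lévy process run on a random clock is a standard model for prices with varying volatility [8]. Let $X$ be a real Lévy process with Lévy measure $\nu$, let $\mathcal T$ be a non-decreasing process started at zero, and put $Y=X\circ\mathcal T$. We observe $Y_0,Y_\Delta,\dots,Y_{n\Delta}$ for a fixed $\Delta>0$ and want to estimate the Blumenthal–Getoor index
$$\gamma=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\}.$$

Panov [13] studied this problem when $X$ has a Brownian part, the increments of the clock have density $x^{\alpha-1}f(x)$ with smooth $f$, and
$$\nu(\{|y|>x\})=x^{-\gamma}\big(\beta_0+\beta_1x^\chi(1+O(x))\big),\quad x\to0,\qquad 0<\chi<\gamma<2. \tag{1}$$
His main result (Theorem 7.5 and Corollary 7.6 there) states that a spectral estimator has, with probability $1-O(n^{-1-\delta})$, an error of order
$$\big(\log^2n/n\big)^{\frac{\chi}{2(2-\gamma+\chi)+4\alpha}}. \tag{2}$$
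We show that, for a mixing clock and at the same confidence level, the optimal error in this model is
$$\big(\log n/n\big)^{\frac{1+\chi}{2(3-\gamma+\chi)+\max(2\alpha,4\alpha-1)}}, \tag{3}$$
with $\log^2n$ in place of $\log n$ if $\alpha=1/2$. For $\alpha=1$, $\gamma=3/2$ and $\chi=1/2$, the exponent rises from $1/12$ to $3/14$. The rate (3) is one case of a theorem for expansions of any finite length, in which the exponent approaches $1/2$.

Section 2 states our aims and reviews earlier work. Sections 3 and 4 contain the assumptions and a concentration inequality, and Section 5 proves an Abelian theorem. The estimator is built in Section 6. Upper and lower bounds are proved in Section 7 and applied to examples in Section 8.

## 2. Aims of the research

1. Our first aim is an Abelian theorem that is accurate to any order. The expansion in [13] concerns the modulus of the characteristic function. That modulus has a quadratic term of relative size $u^{2(\gamma-2)}$, and it also depends on the asymmetry of $\nu$, which (1) does not control. We therefore do not use that expansion. We invert the Laplace transform of the clock asymptotically, take real parts afterwards, and average over frequencies.

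2. Our second aim is the exact rate for $\gamma$. Spectral estimation of the index from low-frequency data was introduced for Lévy processes by Belomestny [3]. Belomestny and Panov [5] obtained minimax rates for time-changed processes. Their results concern clocks whose Laplace transform decays exponentially in a power of its argument, and the rates are logarithmic. For polynomial decay, Belomestny [4] obtained polynomial rates for a different target, the Lévy densities of a multivariate process with independent components. For the index in the present model, we know of no rate better than (2) and of no lower bound.

Several of our tools have precedents. Inversion of a known Laplace transform appears in [4]. Joint estimation of successive indices is due to Aït-Sahalia and Jacod [2] and Mies [12] in the high-frequency setting, which was opened by [1]. Our stability lemma uses the annihilating polynomials of Prony's method. The frequency is chosen by a variant of Lepski's rule [10]. The lower bounds perturb the model beyond a threshold, as in [9] and [3]. Carpentier and Kim [7] found a $\log\log n$ price of adaptation for the tail index of a distribution.

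We require quantitative mixing of the clock, whereas [13] lists only stationarity and ergodicity. Theorem 7.6(c) shows that ergodicity alone permits no uniform polynomial rate.

## 3. Set-up

Fix an integer $J\ge0$ and a number $R\ge2$. The accuracy of the expansions below is measured by a parameter $s$, and we write
$$\omega=2-\gamma+s .$$

### 3.1. Lévy process $X$

Let $\mathbb Ee^{iuX_1}=e^{-\Psi(u)}$, where
$$\Psi(u)=-i\mu u+\tfrac12\sigma^2u^2-\int\big(e^{iux}-1-iux\mathbf 1_{|x|\le1}\big)\nu(dx),$$
and put $N(x)=\nu(\{|y|>x\})$.

**(L)** We have $|\mu|\le R$, $\sigma^2\in[1/R,R]$ and
$$\Big|N(x)-\sum_{j=0}^J\beta_jx^{-\gamma_j}\Big|\le Rx^{s-\gamma},\qquad 0<x\le1 .$$
Here $\gamma_0=\gamma\in[1/R,2-1/R]$, $\beta_0\in[1/R,R]$ and $1/R\le s\le\gamma+2J$. For $j\ge1$, we have $|\beta_j|\le R$ and $\gamma_j\in[-2J,\gamma-1/R]$, and $\gamma_j$ is at distance at least $1/R$ from $\{-2,-4,\dots\}$.

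For large $R$, condition (1) falls under the case $J=1$, $s=1+\chi$. We assume nothing about the symmetry, smoothness or moments of $\nu$.

### 3.2. Time change

Put $T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$.

**(T1)** The clock is independent of $X$, and $(T_k)$ is strictly stationary.

**(T2)** The law of $T_1$ restricted to $[0,1]$ has density $x^{\alpha-1}f(x)$, where
$$\Big|f(x)-\sum_{k=0}^Jf_kx^k\Big|\le Rx^{\omega/2},\qquad \alpha,f_0\in[1/R,R],\quad |f_k|\le R .$$

**(T3)** The strong mixing coefficients of $(T_k)$ are at most $Re^{-k/R}$. The maximal correlations between $T_1$ and $T_{1+k}$, $k\ge1$, have sum at most $R$.

For large $R$, (T3) holds for subordinators and for finitely dependent increments. Remark 7.5 removes its second half at a logarithmic cost.

Let $\mathcal P_s$ be the class of models satisfying (L) and (T1)–(T3). Let $\Theta$ be the compact set of vectors
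$$\theta=(\gamma_0,\dots,\gamma_J,\beta_0,\dots,\beta_J,\sigma^2,\alpha,f_0,\dots,f_J)$$
that obey the bounds above. For each model we fix one such vector and call it the true $\theta$.

Until Section 7.4, the constants $c,C>0$, and those implied by $O$, $o$ and $\asymp$, depend only on $J$, $R$ and a kernel fixed in Section 5. All statements hold for $n$ larger than a number depending on the same data.

### 3.3. The rate

The confidence level is $1-e^{-t}$, where $3\le t\le\log^3n$. For $U\ge1$ put
$$v_\alpha(U)=\frac1U\int_0^U\min(1,u^{-2\alpha})\,du,\qquad \eta_\alpha(U)=U^{2\alpha}\Big(\frac{t\,v_\alpha(U)}n\Big)^{1/2}.$$
We drop the index $\alpha$ when it is the true one. The function $v\le1$ is non-increasing, while $Uv(U)$ and $U^{2\alpha}v(U)$ are non-decreasing and at least $1$. Also, $\eta_{\alpha'}(U)\asymp\eta_\alpha(U)$ whenever $|\alpha'-\alpha|\log U\le C$.

Let $U_*$ solve $\eta(U)=U^{-\omega}$, and define
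$$r_n(t)=U_*^{-s}.$$
For fixed $\alpha$, the order of $v(U)$ as $U\to\infty$ is $U^{-\min(2\alpha,1)}$ if $\alpha\neq1/2$, and $U^{-1}\log U$ if $\alpha=1/2$. Hence, up to constants that also depend on $\alpha$,
$$r_n(t)\asymp\begin{cases}(t/n)^{\kappa},&\alpha\ne1/2,\\ (t\log n/n)^{\kappa},&\alpha=1/2,\end{cases}\qquad \kappa=\frac{s}{2\omega+\max(2\alpha,4\alpha-1)}. \tag{4}$$

Put $\epsilon=1/(6R(J+R+1))$. We call $U$ *admissible* if $U\ge n^\epsilon$ and $\eta(U)\le n^{-\epsilon}$. Since $U^{2\alpha}v(U)\ge1$, an admissible $U$ satisfies
$$U^{2\alpha}\le n^{1-2\epsilon},\qquad U\le n^{R/2},\qquad \eta(U)\ge n^{-1/2},\qquad nv(U)\ge n^{2\epsilon}. \tag{5}$$
We have $\omega\ge2/R$ and $2\omega+4\alpha\le4(J+R+1)$. Therefore
$$U_*\ge n^{1/(5(J+R+1))},\qquad \eta(U_*)\le n^{-12\epsilon/5}, \tag{6}$$
and $U_*$ is admissible.

## 4. Preliminary remarks

Let $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$. Given the clock, the $Z_k$ are independent, and $Z_k$ has the law of $X_{T_k}$. Their characteristic function is
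$$\varphi(u)=\mathcal L(\Psi(u)),\qquad \mathcal L(z)=\mathbb Ee^{-zT_1}.$$
Since $\operatorname{Re}\Psi(u)\ge\sigma^2u^2/2$, (T2) gives $|\varphi(u)|\le C\min(1,|u|^{-2\alpha})$.

Let $I$ be an interval of length $L\ge1$, and let $|h|\le1/L$ on $I$. Then
$$\mathbb E\Big|\int_Ih(u)e^{iuZ_1}du\Big|^2\le\frac1{L^2}\int_I\int_I|\varphi(u-u')|\,du\,du'\le Cv(L). \tag{7}$$
So averaging over frequencies reduces the variance by a power of $L$. This is what replaces $4\alpha$ in (2) by $\max(2\alpha,4\alpha-1)$.

**Lemma 4.1.** *Let $g:\mathbb R\to\mathbb C$ satisfy $|g|\le1$ and $\mathbb E|g(Z_1)|^2\le W$, where $W\ge n^{\epsilon-1}$. For $1\le\tau\le\log^4n$,*
$$\mathbb P\Big\{\Big|\frac1n\sum_{k=1}^ng(Z_k)-\mathbb Eg(Z_1)\Big|>C\sqrt{\tau W/n}\Big\}\le Ce^{-\tau}.$$

*Proof.* We use Theorem 2.1 of Liebscher [11]. Let $(\xi_k)$ be real, stationary and centred, with $|\xi_k|\le b$ and strong mixing coefficients $\mathrm{mix}(k)$. For an integer $1\le q\le n$ put $\sigma_q^2=\mathbb E(\xi_1+\dots+\xi_q)^2$. Then, for $x>4qb$,
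$$\mathbb P\Big\{\Big|\sum_{k=1}^n\xi_k\Big|>x\Big\}\le4\exp\Big(-\frac{x^2}{64n\sigma_q^2/q+\frac83xqb}\Big)+\frac{4n}q\,\mathrm{mix}(q).$$

We may take $g$ real. Put $\xi_k=g(Z_k)-\mathbb Eg(Z_k)$. By conditional independence, the mixing coefficients of $(Z_k)$ are at most those of $(T_k)$. For the same reason, $\operatorname{Cov}(\xi_1,\xi_{1+k})$ is the covariance of $\mathbb E[g(Z_1)|T_1]$ and $\mathbb E[g(Z_{1+k})|T_{1+k}]$. So (T3) gives $\sigma_q^2\le(1+2R)qW$.

Take $q=\lceil\log^5n\rceil$ and $x=C\sqrt{\tau nW}$, and note that $q\sqrt\tau\le\sqrt{nW}$. For large $C$, the first term is at most $4e^{-\tau}$ and the second is at most $e^{-\tau}$. ∎

## 5. Asymptotic behavior of the characteristic function

Fix a smooth kernel $K\ge0$ supported in $[1,2]$ with $\int K=1$. Put
$$K_V(u)=V^{-1}K(u/V),\qquad M_V[h]=\int K_V(u)h(u)\,du,\qquad \widehat K(y)=\int K(w)\cos(wy)\,dw .$$
The function $\widehat K$ is even and Schwartz. Define
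$$c_p=\int K(w)w^p\,dw,\qquad d_p=-\int_0^\infty\widehat K'(y)y^{-p}\,dy\quad(p<2).$$
Both are continuous in $p$, and $c_p>0$. For $0<p<2$, integration by parts gives $d_p=p\int_0^\infty(1-\widehat K(y))y^{-1-p}dy>0$.

For $\theta\in\Theta$ put $a=(\Gamma(\alpha)f_0)^{-1/\alpha}$, $A=a\sigma^2/2$ and
$$\ell(z)=az\Big(1+\sum_{k=1}^J\frac{\Gamma(\alpha+k)f_k}{\Gamma(\alpha)f_0}z^{-k}\Big)^{-1/\alpha}.$$
Cancelling the coefficients of $z^0,\dots,z^{1-J}$ in turn determines real numbers $a_1,\dots,a_J$, continuous in $\theta$, such that
$$\ell(z)+\sum_{k=1}^Ja_k\ell(z)^{1-k}=az+O(|z|^{-J}),\qquad z\to\infty. \tag{8}$$
With principal powers on $\operatorname{Re}w>0$, define
$$S_\theta(w)=w^{-1/\alpha}+\sum_{k=1}^Ja_kw^{(k-1)/\alpha},\qquad P_\theta(V)=Ac_2V^2+a\sum_{j=0}^J\beta_jd_{\gamma_j}V^{\gamma_j}.$$

**Theorem 5.1.** *Assume (L), (T1) and (T2). For $u,V\ge C$ and $|y|\le u/2$,*
$$\varphi(u)=(Au^2)^{-\alpha}\big(1+O(u^{-1/(2R)})\big),\qquad \Big|\frac{\varphi(u+y)}{\varphi(u)}-1\Big|\le C\,\frac{u|y|+1}{u^2}, \tag{9}$$
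$$M_V\big[\operatorname{Re}S_\theta(\varphi)\big]=P_\theta(V)+O(V^{\gamma-s}). \tag{10}$$

*Proof.* By (L), $N(x)\le Cx^{-\gamma}$ on $(0,1]$. Hence $N(1)\le C$ and $\int_{|x|\le1}|x|^p\nu(dx)\le C$ for $p=2-1/(2R)$. Since $|e^{iz}-1-iz|\le2|z|^p$ for real $z$,
$$\Psi(u)=\tfrac12\sigma^2u^2\big(1+O(u^{-1/(2R)})\big).$$
The jumps larger than $1$ contribute a bounded function to $\Psi$. The rest of $\Psi$ has derivative $O(1+|u|)$. Thus $|\Psi(u+y)-\Psi(u)|\le C(u|y|+1)$.

For large $|z|$ with $\operatorname{Re}z\ge|z|/2$, termwise integration of (T2), as in Watson's lemma, gives
$$\mathcal L(z)=\sum_{k=0}^J\Gamma(\alpha+k)f_kz^{-\alpha-k}+O(|z|^{-\alpha-\omega/2}).$$
Also $|\mathcal L'(z)|\le C(\operatorname{Re}z)^{-\alpha-1}$ for $\operatorname{Re}z\ge1$. These bounds prove (9).

The argument of $\Psi(u)$ tends to zero, so principal powers may be composed. We obtain $\varphi^{-1/\alpha}=\ell(\Psi)(1+O(u^{-\omega}))$. By (8) and the inequality $-2J\le\gamma-s=2-\omega$,
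$$S_\theta(\varphi(u))=a\Psi(u)+O(u^{\gamma-s}).$$

Next, by Fubini's theorem,
$$M_V[\operatorname{Re}\Psi]-\tfrac12\sigma^2c_2V^2=\int\big(1-\widehat K(Vx)\big)\nu(dx)=-\int_0^\infty V\widehat K'(Vx)N(x)\,dx .$$
The term $\beta_jx^{-\gamma_j}$ of $N$ contributes $\beta_jd_{\gamma_j}V^{\gamma_j}$. The remainder of $N$ is at most $Rx^{s-\gamma}$ on $(0,1]$ and at most $Cx^{2J}$ on $(1,\infty)$. Since $\widehat K'(y)$ is $O(y)$ at zero and decays rapidly, the remainder contributes $O(V^{\gamma-s}+V^{-2J})=O(V^{\gamma-s})$. ∎

## 6. Estimation of the Blumenthal–Getoor index

### 6.1. The first step: a rough estimate of $\alpha$

Let $\varphi_n(u)=n^{-1}\sum_ke^{iuZ_k}$ and $U_0=n^{1/(8R)}$. Let $\tilde\alpha$ be the point of the grid $\{1/R+j/\log n:\ j=0,1,\dots\}$ nearest to
$$-\frac{\log|\varphi_n(U_0)|}{2\log U_0},$$
with $\tilde\alpha=1/R$ if $\varphi_n(U_0)=0$. Write $\tilde\eta=\eta_{\tilde\alpha}$.

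### 6.2. The second step: smoothing the characteristic function

At the optimal frequency, $\varphi_n(u)/\varphi(u)$ need not be close to $1$. We therefore smooth $\varphi_n$ before applying a nonlinear map to it.

Given $U$, put $H=U\tilde\eta(U)^{1/2}$ if this number is at least $1$, and $H=0$ otherwise. With $\operatorname{sinc}x=\sin x/x$, let
$$\Phi_n(u)=\frac1n\sum_{k=1}^ne^{iuZ_k}\operatorname{sinc}(HZ_k).$$
This is the mean of $\varphi_n$ over $[u-H,u+H]$. Put $\hat\varphi_U(u)=\Phi_n(u)$ if $\operatorname{Re}\Phi_n(u)\ge1/n$, and $\hat\varphi_U(u)=1/n$ otherwise.

### 6.3. The third step: fitting the expansion

For $\theta'\in\Theta$ and a function $F$ on $I_U=[U,2^{3J+4}U]$ with positive real part, define
$$D_U(\theta';F)=U^{-2}\max_{0\le i\le3J+3}\Big|M_{2^iU}\big[\operatorname{Re}S_{\theta'}(F)\big]-P_{\theta'}(2^iU)\Big| .$$
The function $D_U(\theta')=D_U(\theta';\hat\varphi_U)$ is continuous on $\Theta$. Let $\hat\theta_U$ be a minimizer, with coordinates $\hat\gamma_U$ and $\hat\alpha_U$. Whenever there is a choice, we take the lexicographically smallest vector.

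### 6.4. The fourth step: choosing the frequency

Let $\mathcal U$ be the set of powers of $2$ with $U\ge n^\epsilon$ and $\tilde\eta(U)\le n^{-2\epsilon}$. Fix a constant $\Lambda$. Let $\hat U$ be the smallest $U\in\mathcal U$ for which some $\theta'\in\Theta$ satisfies
$$D_V(\theta')\le\Lambda\tilde\eta(V)\qquad\text{for all }V\in\mathcal U,\ V\ge U .$$
Let $\hat\theta$ be such a vector for $U=\hat U$, or a fixed point of $\Theta$ if $\hat U$ does not exist. Its coordinate $\hat\gamma$ is our final estimator. It uses $J$, $R$ and $t$, but neither $s$ nor any parameter of the model.

## 7. Properties of the estimators

### 7.1. Properties of the contrast

We first show that the true parameter fits the data.

**Lemma 7.1.** *Let the model belong to $\mathcal P_s$, let $U$ be admissible, and write $\eta=\eta(U)$. With probability at least $1-e^{-3t}$, we have $|\tilde\alpha-\alpha|\le C/\log n$, and there is a measurable function $F$ on $I_U$ such that*
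$$F(u)=(Au^2)^{-\alpha}\big(1+O(n^{-c})\big), \tag{11}$$
$$\sup_{\theta'\in\Theta}\big|D_U(\theta')-D_U(\theta';F)\big|\le\eta,\qquad D_U(\theta;F)\le C(\eta+U^{-\omega}). \tag{12}$$

*Proof.* **Rough estimate.** By (9), $|\varphi(U_0)|\asymp U_0^{-2\alpha}\ge n^{-1/4}$. Apply Lemma 4.1 with $W=1$ and $\tau=\log^4n$. Outside an event of probability $Ce^{-\log^4n}$, we get $|\varphi_n(U_0)|\asymp U_0^{-2\alpha}$, and hence $|\tilde\alpha-\alpha|\le C/\log n$.

There are at most $C$ grid points this close to $\alpha$. We treat each of them as a deterministic value of $\tilde\alpha$ and add the exceptional probabilities at the end. For each, $\tilde\eta(U)\asymp\eta$ by (5).

**Smoothing bias.** Put $\Phi=\mathbb E\Phi_n$ and $S=S_\theta$. Let $V=2^iU$ with $0\le i\le3J+3$. For $u\in I_U$ and $|w/\varphi(u)-1|\le1/4$, (9) gives
$$|S(w)|\le CU^2,\qquad|S'(w)|\le CU^{2+2\alpha},\qquad|S''(w)|\le CU^{2+4\alpha}. \tag{13}$$
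We claim that
$$\Phi=\varphi\,(1+O(\sqrt\eta))\ \text{ on }I_U,\qquad M_V[S(\Phi)]=M_V[S(\varphi)]+O(U^2\eta). \tag{14}$$
If $H=0$, then $\Phi=\varphi$. If $H\ge1$, then $H\asymp U\sqrt\eta$, and (9) gives $\varphi(u+y)=\varphi(u)(1+O(\sqrt\eta))$ for $|y|\le H$. This proves the first claim.

Now expand $S$ about $\Phi(u)$. The linear term averages to zero, so
$$\frac1{2H}\int_{-H}^HS(\varphi(u+y))\,dy=S(\Phi(u))+O(U^2\eta).$$
Apply $M_V$ and transfer the moving average to $K_V$. By symmetry, this changes $K_V$ by $O(H^2V^{-3})$, and only on $[V/2,3V]$, where $S(\varphi)=O(U^2)$. The resulting error is $O(H^2)=O(U^2\eta)$, which proves (14).

**Pointwise error.** We have
$$\mathbb E\operatorname{sinc}^2(HZ_1)\le Cv(U)\eta^{-1/2}.$$
For $H\ge1$, this follows from (7) and $2Hv(2H)\le Uv(U)$. For $H=0$, it follows from $1\le Uv(U)$ and $U\le C\eta^{-1/2}$.

Let
$$B=\big\{u\in I_U:\ |\Phi_n(u)-\Phi(u)|>CU^{-2\alpha}\eta^{3/4}\log^2n\big\}.$$
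By (5) and Lemma 4.1 with $\tau=\log^4n$, each $u$ lies in $B$ with probability at most $Ce^{-\log^4n}$. By Fubini's theorem and Markov's inequality, $B$ has Lebesgue measure at most $Un^{-R-2}$, outside an event of probability $Cn^{R+2}e^{-\log^4n}$.

Put $F=\Phi_n$ off $B$ and $F=\Phi$ on $B$. Then (11) holds. By (5), $\operatorname{Re}F\ge1/n$, so $F=\hat\varphi_U$ off $B$. For $1/n\le|w|\le1$ and all $\theta'\in\Theta$, we have $|S_{\theta'}(w)|\le Cn^R$. The two contrasts therefore differ by at most $Cn^{-2}\le\eta$.

**Linear term.** By (13) and the bound on the measure of $B$,
$$M_V[S(F)-S(\Phi)]=M_V\big[S'(\Phi)(\Phi_n-\Phi)\big]+O\big(U^2\eta^{3/2}\log^4n+U^{2+2\alpha}n^{-R-2}\big).$$
The error is $O(U^2\eta)$ by admissibility and (5). The main term is the centred empirical mean of
$$g(z)=\operatorname{sinc}(Hz)\int K_V(u)S'(\Phi(u))e^{iuz}\,du .$$
By (13) and (7), the function $g/(CU^{2+2\alpha})$ is bounded by $1$ and has second moment at most $Cv(U)$. Apply Lemma 4.1 with $\tau=C't$. Outside an event of probability $Ce^{-C't}$, the main term is $O(U^2\eta)$ for every $i$.

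Together with (14) and (10), this gives $D_U(\theta;F)\le C(\eta+U^{-\omega})$. For large $C'$, the exceptional probabilities sum to at most $e^{-3t}$. ∎

Next we show that any parameter that fits the data has nearly the right index.

**Lemma 7.2.** *Let $U\ge n^\epsilon$, let $F$ satisfy (11), and let $\theta'\in\Theta$. If $D_U(\theta;F)$ and $D_U(\theta';F)$ are both at most $\xi\le n^{-c}$, then*
$$|\alpha'-\alpha|\le C\xi,\qquad|\gamma'-\gamma|\le C\xi U^{2-\gamma}.$$

*Proof.* Put $G=F^{-1/\alpha}=Au^2(1+o(1))$ and $\rho=\alpha/\alpha'$. Then
$$S_{\theta'}(F)=G^\rho+\sum_{k=1}^Ja_k'G^{\rho(1-k)}.$$
Hence $M_U[\operatorname{Re}S_{\theta'}(F)]\asymp U^{2\rho}$, whereas $P_{\theta'}(U)\asymp U^2$. Since $\theta'$ fits, $|\rho-1|\le C/\log U$, and $\lambda:=(AU^2)^{\rho-1}\asymp1$.

Define the real numbers
$$x_0=(\rho-1)AU^2,\qquad x_k=(\lambda^{-k}a'_k-a_k)(AU^2)^{1-k}\quad(1\le k\le J),$$
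and put $x=\max_{k\ne1}|x_k|$. On $I_U$,
$$G^\rho=\lambda G\exp\big((\rho-1)(2\log(u/U)+o(1))\big).$$
Expanding the exponential gives
$$\lambda^{-1}S_{\theta'}(F)-S_\theta(F)=2x_0(u/U)^2\log(u/U)+\sum_{k=1}^Jx_k(u/U)^{2-2k}+o(1)\,x .$$
The term $k=1$ is an exact constant, which is why $x_1$ does not enter $x$.

Put $y_i=\lambda^{-1}P_{\theta'}(2^iU)-P_\theta(2^iU)$. Take real parts, apply $M_{2^iU}$, and use that both parameters fit. For $0\le i\le3J+3$ we get
$$y_i=x_0(e_1i+e_2)4^i+\sum_{k=1}^Jc_{2-2k}\,x_k4^{(1-k)i}+O(\xi U^2)+o(1)\,x, \tag{15}$$
where $e_1=2c_2\log2>0$ and $e_2$ depends only on $K$.

A polynomial $Q(z)=\sum q_iz^i$ acts on a sequence by $(y_i)\mapsto\sum q_iy_i$. It maps $(z^i)_i$ to $Q(z)$ and $(iz^i)_i$ to $zQ'(z)$. Take
$$Q(z)=\prod_{k=0}^J(z-4^{1-k})\prod_{j=0}^J(z-2^{\gamma_j})(z-2^{\gamma'_j}).$$
This polynomial has degree $3J+3$ and bounded coefficients, and it annihilates $(y_i)$. Since $|Q'(4)|\ge c$, applying it to (15) gives
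$$|x_0|\le C\xi U^2+o(1)\,x .$$

For $2\le k\le J$, the polynomial $Q(z)/(z-4^{1-k})$ also annihilates $(y_i)$. By the separation conditions in (L), its value at $4^{1-k}$ is bounded away from zero. Applying it to (15) gives
$$|x_k|\le C|x_0|+C\xi U^2+o(1)\,x .$$
Thus $x\le C\xi U^2$, which proves the bound for $\alpha'$. Moreover, (15) reduces to $y_i=x_1+O(\xi U^2)$, where $x_1=0$ if $J=0$.

Finally, suppose $\gamma'\ne\gamma$ and put $\gamma^+=\max(\gamma,\gamma')$. Apply $Q(z)/(z-2^{\gamma^+})$. It removes $x_1$ and every term of $y_i$ except the one with exponent $\gamma^+$. That term has a coefficient of modulus at least $cU^{\gamma^+}\ge cU^\gamma$.

All lower-order exponents of both parameters are at most $\gamma^+-1/R$, and $1/R\le\gamma^+\le2-1/R$. So the polynomial has modulus at least $c|\gamma-\gamma'|$ at $2^{\gamma^+}$. Therefore $U^\gamma|\gamma-\gamma'|\le C\xi U^2$. ∎

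The proof does not need the lower-order terms to be identifiable. Their coefficients may vanish and their exponents may coincide.

### 7.2. Properties of $\hat\gamma_U$: case of a given frequency

**Theorem 7.3.** *Let the model belong to $\mathcal P_s$, let $3\le t\le\log^3n$, and let $U$ be admissible. With probability at least $1-e^{-t}$,*
$$|\hat\gamma_U-\gamma|\le C\Big(U^{-s}+U^{2-\gamma+2\alpha}\sqrt{\frac{t\,v_\alpha(U)}n}\Big),\qquad|\hat\alpha_U-\alpha|\le C\big(U^{-\omega}+\eta_\alpha(U)\big).$$
*For $U=U_*$, the first bound is $Cr_n(t)$.*

*Proof.* We have $D_U(\hat\theta_U)\le D_U(\theta)$. On the event of Lemma 7.1, Lemma 7.2 therefore applies with $\xi=C(\eta(U)+U^{-\omega})$. ∎

### 7.3. Properties of $\hat\gamma$: case of a data-driven frequency

The following theorem is our main upper bound.

**Theorem 7.4.** *There are constants $\Lambda$ and $C$, depending only on $J$, $R$ and $K$, with the following property. For all large $n$, all $t$ with $\log\log n\le t\le\log^3n$, all $s$, and all models in $\mathcal P_s$,*
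$$\mathbb P\big\{|\hat\gamma-\gamma|\le Cr_n(t)\big\}\ge1-e^{-t}.$$

*Proof.* By (5), at most $R\log n$ powers of $2$ are admissible. The conclusions of Lemma 7.1 hold for all of them with probability at least $1-Re^{-3t}\log n\ge1-e^{-t}$. We work on this event.

Every $V\in\mathcal U$ satisfies $V^{\tilde\alpha}\le\sqrt n$, so $V\le n^{R/2}$. Hence $\tilde\eta(V)\asymp\eta(V)$, and $V$ is admissible.

Let $U^\circ$ be the power of $2$ in $[U_*,2U_*)$. Then $\eta(U^\circ)\asymp\eta(U_*)$, and (6) shows that $U^\circ\in\mathcal U$. For $V\in\mathcal U$ with $V\ge U^\circ$, we have $V^{-\omega}\le\eta(V)$. By (12), for large enough $\Lambda$,
$$D_V(\theta)\le C\eta(V)\le\Lambda\tilde\eta(V).$$
Thus $\hat U\le U^\circ$, and consequently $D_{U^\circ}(\hat\theta)\le\Lambda\tilde\eta(U^\circ)$. Now (12) and Lemma 7.2, both at $U^\circ$, give
$$|\hat\gamma-\gamma|\le C\eta(U_*)U_*^{2-\gamma}=CU_*^{-s}.\qquad∎$$

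**Remark 7.5.** Suppose that only the strong mixing part of (T3) holds. The covariances in Lemma 4.1 are then at most $\min(W,4Re^{-k/R})$, so $\sigma_q^2\le CqW\log n$. The lemma holds with $e^{-\tau/\log n}$ in place of $e^{-\tau}$. The same proofs give Theorems 7.3 and 7.4 with failure probability $e^{-t/\log n}$, provided that $t/\log n$ is at least $3$ and $\log\log n$, respectively. Thus only a power of $\log n$ is lost.

### 7.4. Lower bounds

Fix $\alpha>0$, $\gamma\in(0,2)$ and $0<s_1\le s_2\le\gamma+2J$. Constants may now depend on these numbers, and $R$ is taken large enough in terms of them. Write $\gamma(\mathbb P)$ for the index of a model $\mathbb P$, and $r_n(t;s)$ for the rate at $(\alpha,\gamma,s)$.

Let $\mathcal G_s\subset\mathcal P_s$ consist of the models with $\mu=0$, $\sigma=1$ and $\gamma\le\gamma(\mathbb P)\le\gamma+1/\log n$ in which the $T_k$ are independent with law $\mathrm{Gamma}(\alpha,1)$.

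**Theorem 7.6.** *There is $c>0$ such that, for all large $n$, every estimator $\check\gamma$ satisfies the following.*

*(a) For $s\in[s_1,s_2]$ and $3\le t\le\log^3n$,*
$$\sup_{\mathbb P\in\mathcal G_s}\mathbb P\big\{|\check\gamma-\gamma(\mathbb P)|\ge c\,r_n(t;s)\big\}>e^{-t}.$$

*(b) If $s_1<s_2$, then*
$$\sup_{s\in[s_1,s_2]}\ \sup_{\mathbb P\in\mathcal G_s}\mathbb P\big\{|\check\gamma-\gamma(\mathbb P)|\ge c\,r_n(\log\log n;s)\big\}\ge\tfrac12 .$$

*(c) For $s\in[s_1,s_2]$, there is a model satisfying (L), (T1) and (T2), with $(T_k)$ ergodic, such that*
$$\mathbb P\big\{|\check\gamma-\gamma(\mathbb P)|\ge c(\log n)^{-s}\big\}\ge\tfrac14 .$$

Changing $\gamma$ by at most $1/\log n$ changes the bound of Theorem 7.3 by a bounded factor. So (a) shows that $r_n(t)$ is the exact minimax rate, even when the law of the clock, the drift and the volatility are known. By (a) and (b), the adaptive minimax rate is $r_n(\max(t,\log\log n))$.

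The proof perturbs the exponent
$$\Psi_0(u)=u^2/2+|u|^\gamma+\iota|u|^{\gamma_1}.$$
We may take $\iota=0$. If $J\ge1$, we may also take $\iota=1$ with any fixed $\gamma_1\in(0,\gamma)$, on which the constants then depend. Let $p_0$ be the density of $Z_1$ for the exponent $\Psi_0$ and the Gamma clock, and put $\|h\|_*^2=\int h^2/p_0$.

**Lemma 7.7.** *Let $s\in[s_1,s_2]$, let $U$ be large, and let $0<\delta\le U^{-s}$. There is a symmetric Lévy exponent $\Psi_1$ with $\sigma=1$ and index $\gamma'=\gamma+\delta$ that satisfies (L) and equals $\Psi_0$ on $[-U,U]$. The corresponding density $p_1$ of $Z_1$ satisfies*
$$\|p_1-p_0\|_*^2\le C\delta^2U^{2\gamma-4-4\alpha}/v(U). \tag{16}$$

*Proof.* **Construction.** Let $\zeta$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $0\le k,l<J$, fix smooth even functions $\zeta_k$ supported in $\{1<|y|<2\}$ with $\int\zeta_k(y)y^{2l}dy=\mathbf 1_{k=l}$. Put
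$$m(y)=\zeta(y)\big(|y|^{\gamma'}-|y|^\gamma\big)+\sum_{k<J}b_k\zeta_k(y),$$
where the coefficients $b_k=O(\delta)$ are chosen so that all moments of $m$ of order less than $2J$ vanish.

The function $g(y)=|y|^{\gamma'}-|y|^\gamma-m(y)$ is smooth and vanishes on $[-1,1]$. For $|y|\ge1$,
$$|g^{(l)}(y)|\le C\delta|y|^{\gamma'-l}\log(e|y|),\qquad 0\le l\le4. \tag{17}$$
Define $\Psi_1(u)=\Psi_0(u)+U^\gamma g(u/U)$.

**The Lévy measure.** Let $q_p$ be the symmetric stable Lévy density with exponent $|u|^p$, and let $B_px^{-p}$ be its tail. Off the origin, the inverse Fourier transform of $|y|^p$ is $-q_p$.

Write $\check m$ and $\check g$ for the inverse Fourier transforms of $m$ and $g$. The vanishing moments give $|\check m(x)|\le C\delta|x|^{2J}$. The bound (17) with $l=4$ gives $|\check g(x)|\le C\delta x^{-4}$ for $x\neq0$. Off the origin,
$$q:=q_{\gamma'}+\check m=q_\gamma-\check g .$$
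The first expression for $|x|\le1$ and the second for $|x|\ge1$ show that $q>0$ when $\delta$ is small. They also show that $\check m$ is integrable, so $\int\check m=m(0)=0$. Therefore
$$|y|^\gamma+g(y)=|y|^{\gamma'}-m(y)=\int(1-\cos xy)\,q(x)\,dx,$$
and $\Psi_1$ is a Lévy exponent.

The tail of $q$ at $y$ differs from $B_{\gamma'}y^{-\gamma'}$ by $O(\delta y^{2J+1})$ for $y\le1$, and by $O(\delta y^{-\gamma}\log(ey))$ for $y\ge1$. Both errors are $O(\delta y^{s-\gamma})$. After rescaling, the Lévy tail of $\Psi_1$ is
$$N_1(x)=B_{\gamma'}U^{-\delta}x^{-\gamma'}+\iota B_{\gamma_1}x^{-\gamma_1}+O(\delta U^sx^{s-\gamma}). \tag{18}$$
Since $\delta U^s\le1$ and $U^{-\delta}\to1$, condition (L) holds. Unused terms in (L) are given coefficient and exponent zero.

**A lower bound for $p_0$.** We show that
$$p_0(x)\ge cVv(V)(1+V|x|)^{-3},\qquad x\in\mathbb R,\ V\ge1. \tag{19}$$
At a time $\tau\le2$, the jump part of $X$ is at most $C\sqrt\tau$ in modulus with probability at least $1/2$. So $X_\tau$ has density at least $c\tau^{-1/2}$ on $[-\sqrt\tau,\sqrt\tau]$.

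Put $I(V)=Vv(V)$, a concave increasing function. For $0<|x|\le1$,
$$p_0(x)\ge c\int_{x^2}^2\tau^{\alpha-3/2}d\tau\ge cI(1/|x|)\ge\frac{cI(V)}{1+V|x|}.$$
For $|x|\ge1$, the times $\tau\in[1,2]$ and the tail of the $\gamma$-stable density give $p_0(x)\ge c|x|^{-3}$. Since $I(V)\le V$, this proves (19).

**The distance.** The function $p_1-p_0$ has Fourier transform
$$E(u)=-\alpha U^\gamma g(u/U)\int_0^1\big(1+\Psi_0(u)+\lambda U^\gamma g(u/U)\big)^{-\alpha-1}d\lambda ,$$
which vanishes on $[-U,U]$. For $|u|\ge U$, both exponents are at least $u^2/2$, and their derivatives of order $l\le3$ are $O(|u|^{2-l})$. By (17),
$$|E^{(l)}(u)|\le C\delta|u|^{\gamma-2-2\alpha-l}(|u|/U)^\delta\log(e|u|/U),\qquad l\le3 .$$

Split $E$ by a smooth dyadic partition of unity into pieces supported in $V_j/2\le|u|\le2V_j$, where $V_j=2^jU$ and $j\ge0$. Three integrations by parts show that their inverse transforms $h_j$ satisfy
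$$|h_j(x)|\le Cz_jV_j(1+V_j|x|)^{-3},\qquad z_j=\delta(j+1)2^{j\delta}V_j^{\gamma-2-2\alpha}.$$
By (19), $\|h_j\|_*\le Cz_jv(V_j)^{-1/2}$. Since $v(V_j)\ge2^{-2\alpha j}v(U)$,
$$\sum_j\|h_j\|_*\le C\delta U^{\gamma-2-2\alpha}v(U)^{-1/2}\sum_j(j+1)2^{j(\delta+\gamma-2-\alpha)} .$$
The last series is bounded. As $\|h\|_{L^1}\le\|h\|_*$, the series $\sum h_j$ converges in $L^1$, and its sum is $p_1-p_0$. This proves (16). ∎

*Proof of Theorem 7.6.* (a) Take $U=U_*$ and $\delta=c'U_*^{-s}$. For small $c'$, (16) and the definition of $U_*$ give
$$n\|p_1-p_0\|_*^2\le Cc'^2t\le t/2. \tag{20}$$
Both models belong to $\mathcal G_s$, and the Kullback–Leibler divergence between the two samples is at most $t/2$. By the Bretagnolle–Huber inequality [14, Theorem 2.2], every test errs under one of the hypotheses with probability at least $e^{-t/2}/4>e^{-t}$. An estimator with error less than $\delta/2$ identifies the hypothesis, so (a) follows.

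(b) Let $t=\log\log n$ and $\delta(s)=c'r_n(t;s)$. This function is continuous in $s$. The exponent $\kappa$ in (4) is strictly increasing in $s$, so $\delta(s_1)/\delta(s_2)\ge n^c$. We can therefore choose $M\ge c\log n$ values of $s$ whose separations satisfy $\delta_{j+1}=\delta_j/3$.

Let $\mathbb P_j$ be the corresponding alternatives from (a), and let $\mathbb P_0$ be the common null model. The events $E_j=\{|\check\gamma-\gamma-\delta_j|<\delta_j/3\}$ are disjoint, so $\mathbb P_0(E_j)\le1/M$ for some $j$. By the Cauchy–Schwarz inequality and (20),
$$\mathbb P_j(E_j)^2\le\mathbb P_0(E_j)\Big(1+\frac t{2n}\Big)^n\le\frac{\sqrt{\log n}}M\to0 .$$

(c) Take $U=\log n$ and $\delta=U^{-s}$. Let $(T_k)$ be the stationary Markov chain that keeps its value with probability $1-n^{-2}$ and otherwise draws a fresh $\mathrm{Gamma}(\alpha,1)$ variable. This chain is ergodic.

Choose $\tau_0>0$ with $\mathbb P\{\tau_0\le T_1\le1/\tau_0\}\ge0.9$. With probability at least $0.9-1/n$, the variables $T_1,\dots,T_n$ all equal one value $\tau\in[\tau_0,1/\tau_0]$. The function $e^{-\tau\Psi_1}-e^{-\tau\Psi_0}$ vanishes on $[-U,U]$. This function and its derivative have $L^2$ norm at most $Ce^{-\tau_0U^2/4}$.

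By the Cauchy–Schwarz inequality and Plancherel's identity, the $L^1$ distance between the two densities of $X_\tau$ obeys the same bound. The total variation distance between the samples is thus at most
$$0.1+1/n+Cne^{-\tau_0U^2/4}\le1/2 .$$
Hence every test errs with probability at least $1/4$ under one of the hypotheses. ∎

## 8. Examples

We first return to the model of [13].

**Corollary 8.1.** *Assume (1) with $\beta_0>0$, and let $\sigma>0$. Let the clock satisfy (T1) and (T3), and let $T_1$ have density $x^{\alpha-1}f(x)$ on $[0,1]$, where $f\in C^2[0,1]$ and $f(0)>0$. Fix $B>0$, and take $J=1$, $R$ large enough and $t=B\log n$. For large $n$, with probability at least $1-n^{-B}$, the error $|\hat\gamma-\gamma|$ is at most a constant times (3), with $\log^2n$ in place of $\log n$ if $\alpha=1/2$. At this confidence level, no estimator has a uniformly faster rate over such models.*

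*Proof.* The model belongs to $\mathcal P_{1+\chi}$ with $\gamma_1=\gamma-\chi$, since $\omega/2<3/2$. Theorem 7.4 and (4) give the upper bound.

For the lower bound, use Theorem 7.6(a) with $\iota=1$, $\gamma_1=\gamma-\chi$ and $s=1+\chi$. By (18), both hypotheses satisfy (1) with the same $\beta_1\ne0$ and a bounded remainder constant. Their second-order exponents are $\chi$ and $\chi+\delta$, where $\delta\le1/\log n$. ∎

Even the one-term condition $N(x)=\beta_0x^{-\gamma}(1+O(x^\chi))$, which is weaker than (1), gives a faster rate than (2). This is the case $J=0$, $s=\chi$, with exponent
$$\frac{\chi}{2(2-\gamma+\chi)+\max(2\alpha,4\alpha-1)}.$$

Longer expansions give nearly parametric rates.

**Corollary 8.2.** *Let $X$ have a Brownian part and the tempered stable Lévy density $C_\pm e^{-\lambda_\pm|x|}|x|^{-1-\gamma}$ on the two half-lines, where $C_++C_->0$ and $\gamma\in(0,2)\setminus\{1\}$. Let the clock be as in Corollary 8.1, with $f\in C^\infty[0,1]$. For every $\kappa'<1/2$, there are $J$ and $R$ such that the estimator with $t=2\log n$ satisfies $|\hat\gamma-\gamma|=O(n^{-\kappa'})$ almost surely.*

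*Proof.* For $J\ge2$, expanding the exponentials gives
$$N(x)=\sum_{j=0}^{J-1}\beta_jx^{j-\gamma}+\beta_J+O(x^{J-\gamma}).$$
Since $\gamma$ is not an integer, the model belongs to $\mathcal P_s$ with $s=J$ for large $R$. The exponent in (4) tends to $1/2$ as $J\to\infty$. Apply Theorem 7.4 and the Borel–Cantelli lemma. ∎

## 9. Conclusion

Under (L) and (T1)–(T3), the minimax rate for the Blumenthal–Getoor index at confidence level $1-e^{-t}$ is $r_n(t)$ for $3\le t\le\log^3n$. If $s$ is unknown, $t$ must be replaced by $\max(t,\log\log n)$. Knowledge of the law of the clock, the drift and the volatility does not improve these rates. The estimator uses the a priori bounds $J$ and $R$ and requires a finite-dimensional non-convex search. We have not optimized its constants or studied its numerical performance.
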